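# A Two-Thirds Law for Assemblies of Neurons in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legenstein, Maass, Papadimitriou and Vempala observed that creating a densely connected assembly of $K$ neurons resembles the Densest $K$-Subgraph problem. We determine how well neurons can solve this problem in a directed $G_{n,p}$, when $K=n^{\alpha+o(1)}$ with $0<\alpha<1$, $p\le 1/2$ and $Kp\gg\log n$. Measure a set by its number of synapses in excess of the mean. We prove that no mechanism in which cells know only their incoming synapses, and broadcast $o(K^2p)$ bits in total, achieves asymptotically more than **two thirds** of the maximum, whatever its computational power. The constant is tight, and so is the exponent of the communication bound. There is an explicit analogue of $2/3$ for every stimulus of size proportional to $K$. We then prove that $K$-winners-take-all dynamics with multiplicative Hebbian plasticity attains this constant in the limit of weak plasticity. If $K^2p\ge n$, the dynamics obeys the communication bound, so in this limit it is optimal among all such mechanisms.

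**Keywords and phrases** Brain computation, assemblies, densest subgraph, communication complexity

## 1 Introduction

How much of a memory can be found ready-made in the wiring of the brain, and how much has to be learned? In the model of Legenstein, Maass, Papadimitriou and Vempala [1], a memory is an *assembly* of $K$ cells in a random directed graph, selected by inhibition and Hebbian plasticity. Those authors argued that assemblies are unusually dense, so that their creation is a heuristic for the Densest $K$-Subgraph problem. They also report Valiant's view that dense assemblies are far harder to create than the arbitrary sets of his theory [2]. This leaves two questions. How dense is the assembly that Hebbian plasticity creates? And could another neural mechanism do better?

We answer the second question, and the first for weak plasticity, when $K$ is a power of $n$ and $Kp\gg\log n$. Let the stimulus have $\ell K$ cells. The *drive* of a $K$-set is the average number of synapses that its members receive from the stimulus and from each other, in excess of the mean and in a natural unit. The largest drive in the graph is $\theta=\sqrt{1+\ell}$. The value that neurons can reach is

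$$\theta_*=\int_0^1\sqrt{\ell+x}\,dx .$$

The ratio $\theta_*/\theta$ is $2/3$ without a stimulus, and about $0.86$ for $\ell=1$.

Our first theorem says that $\theta_*$ cannot be exceeded (Theorem 3). Each cell may know all of its incoming synapses, hear every spike in the area, and compute without limit. We require only that the whole conversation carry $o(K^2p)$ bits, fewer than the assembly has synapses. A stable assembly needs drive $\theta$, so for such mechanisms the difference must be supplied by changes of weights (Corollary 6).

Our second theorem says that Hebbian dynamics approaches $\theta_*$ as plasticity becomes weak (Theorem 7). Nothing in the dynamics is designed to optimize. Under weak plasticity, however, a cell must win many times before it stays in the assembly, and essentially only the cells best connected to the stimulus and the current members manage this. The network ends up executing a greedy algorithm.

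### Synaptic Density in Earlier Work

The two-stage heuristic of [1] picks $xK$ random cells and adds their best targets. In our unit it achieves $\max_x(1-x)\sqrt x\approx0.385$. Later work analyzes the convergence of assemblies and uses them for computation and learning [3, 4, 5], or replaces plasticity by geometry [6]. Simulations show that weaker plasticity gives denser assemblies [7]. We know of no earlier determination of this density, nor of a limit on it for general neural mechanisms.

The greedy algorithm in question is a one-sided version of the incremental procedure of Gamarnik and Li [8] for Gaussian submatrices. That procedure has ratio $2\sqrt2/3$, which Bhamidi, Gamarnik and Gong [9] proved optimal among online algorithms. Our mechanisms need not be online: they may revise every choice until the end.

Chen and Grossman [10] proved lower bounds for detecting a *planted* clique when each processor holds one row of the adjacency matrix. Our problem has nothing planted, and we need an exact constant. Our proof borrows three ideas: strong data processing in protocols [11], reverse hypercontractivity [12] as a tool for converses [13], and the repeated extraction of well-spread pieces, as in [14]. The versions we need are proved below.

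## 2 Our Model

- **Parameters.** Fix $\alpha\in(0,1)$ and $\ell\ge0$. Throughout, $K=n^{\alpha+o(1)}$, $p\le1/2$ and $Kp/\log n\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We ignore rounding.

- **The graph.** There are $n$ memory cells and a stimulus $I$ of $\ell K$ sensory cells. Let $\Omega=I\cup[n]$. The *row* $W_j\in\{0,1\}^\Omega$ lists the synapses into memory cell $j$. All entries $W_{ij}$ are independent Bernoulli($p$); loops are allowed for convenience.

- **Density and drive.** Put $N=n/K$, $\Lambda=\ln N$ and $u=\sqrt{2Kp(1-p)\Lambda}$. For $c\in\mathbb R^\Omega$ let $z_j(c)=\sum_i c_i(W_{ij}-p)/u$, and write $z_j(X)=z_j(1_X)$. For a $K$-set $S\subset[n]$,
$$\mathrm{Dens}(S)=\frac1K\sum_{j\in S}z_j(S),\qquad \mathrm{Drive}(S)=\frac1K\sum_{j\in S}z_j(I\cup S).$$
The edge density of $S$ is $p+\mathrm{Dens}(S)\,u/K$. The two quantities coincide when $\ell=0$.

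- **Hebbian dynamics.** All weights start at 1, and $A_0$ is any $K$-set independent of the graph. In step $t\ge0$ the cells of $I\cup A_t$ fire. The $K$ memory cells with the largest weighted input *win step $t$* and form $A_{t+1}$, with ties broken by index. Each synapse from $I\cup A_t$ to $A_{t+1}$ is then multiplied by $1+\beta$. This is the multiplicative variant in [1], started from background activity.

- **General mechanisms.** In a *protocol*, cells broadcast bits one at a time. The transcript so far determines the next speaker, whose bit is any function of its row and the transcript. The complete transcript determines a $K$-set. The protocol has *cost* $B$ if there are at most $e^B$ complete transcripts, each of length at most $e^K$. Randomized protocols are mixtures of these. Thus $B\le K^2$ broadcast bits cost at most $B$. Also, $s$ spikes in polynomially many time steps cost $O(s\log n)$, however many cells are silent.

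Let $\lambda=2\Lambda/u$, so that $\lambda^2=O(\Lambda/(Kp))=o(1)$. We write $|c|$ for the Euclidean norm. Expanding the moment generating function gives

$$\mathbb E\,N^{2z_j(c)}=N^{|c|^2/K+o(1)}\qquad\text{if }|c|_\infty=O(1)\text{ and }|c|^2=O(K).\tag{1}$$

The standard moderate deviation estimate for the binomial distribution gives

$$\Pr(z_j(X)\ge y)=N^{-y_+^2/v+o(1)}\qquad\text{if }|X|=vK,\tag{2}$$

uniformly for $v$ in a compact subset of $(0,\infty)$ and $y$ bounded above. All lemmas are proved in the Appendix.

▶ **Lemma 1.** *Fix $v_0>0$. The following hold w.h.p.*

1. *Let $X\subset[n]$ have $|X|\le K$ and $v=\ell+|X|/K\ge v_0$. For $0\le y\le\sqrt v$, at most $KN^{1-y^2/v+o(1)}$ cells have $z_j(I\cup X)\ge y$. At least $K\ln n$ cells have $z_j(I\cup X)\ge\sqrt v-o(1)$.*
2. *For all $X\subset\Omega$ with $|X\setminus I|\le K$ and all sets $V$ of at most $K$ cells, $\sum_{j\in V}z_j(X)\le O(\sqrt{K|V|})+o(K)$.*

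## 3 The Densest K-Subgraph Problem

We begin with the benchmarks, which follow by standard methods. The protocols adapt the procedure of [8].

▶ **Proposition 2.** *Fix $\delta>0$. The following hold w.h.p.*

1. *$\max_S\mathrm{Drive}(S)=\theta+o(1)$.*
2. *A protocol of cost $O(K\log n)$ achieves drive at least $\theta_*-\delta$.*
3. *For fixed $\gamma\in(0,1/2]$, a protocol of cost $O(K^2pN^\gamma\log n)$ achieves drive at least $\sqrt{1-\gamma}\,\theta_*+\frac23\sqrt\gamma-\delta$.*

**Proof.** *Part 1.* The upper bound follows from (1), with $c=1_{I\cup S}/\theta$ in every row of $S$, and a union bound over $N^{K(1+o(1))}$ sets.

For the lower bound, count the sets $S$ all of whose members have $z_j(I\cup S)\ge\theta-\delta$. One row qualifies with probability $q\ge K/n$. Two sets sharing $m$ cells both qualify with probability at most $q^{2K-m}$. The second moment of the count, divided by its squared mean, is therefore at most $\sum_m\binom Km(K/nq)^m\le2^K$. So such a set exists with probability at least $2^{-K}$.

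Let $f$ be the maximum over $S$ of the number of synapses from $I\cup S$ to $S$. It is 1-Lipschitz, and $f\ge m$ is certified by $m$ synapses. Talagrand's inequality [15, Theorem 7.7.1] gives $\Pr(f\le m-t\sqrt m)\Pr(f\ge m)\le e^{-t^2/4}$. Take the value $m=O(K^2p)$ corresponding to drive $\theta-\delta$, and $t\sqrt m=\delta Ku$. Then $t^2\gg K$, so the maximum drive is at least $\theta-2\delta$ w.h.p.

*Part 2.* Split the cells into $k$ equal pools, with $k$ a large constant. At stage $a=0,\dots,k-1$, let $D$ be the set chosen so far and $x=a/k$. The cells of pool $a$ report in turn whether $z_j(I\cup D)\ge\sqrt{\ell+x}-\delta/3$, until $K/k$ have said yes. These join $D$. By (2) there are enough of them. The remaining synapses inside the output were never examined, so they contribute $o(1)$. What is left is a Riemann sum for $\theta_*$.

*Part 3.* At each stage, first collect $KN^\gamma$ candidates with $z_j(I\cup D)\ge\sqrt{(1-\gamma)(\ell+x)}-\delta/3$. Each member of $D$ then names its presynaptic candidates. This takes $O(K^2pN^\gamma)$ names w.h.p., and otherwise we abort. These synapses were unexamined, so by (2) the best $K/k$ candidates each send at least $p|D|+(\sqrt{\gamma x}-\delta/3)u$ synapses to $D$. Add them and sum as before. ◀

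For small $\gamma$ and $\delta$, the value in part 3 exceeds $\theta_*$. Hence the cost in the next theorem cannot be raised by any fixed power of $n$.

## 4 The Limit of Neural Mechanisms

▶ **Theorem 3.** *Fix $\ell\ge0$ and $\delta>0$. If $S$ is the output of a protocol of cost $B=o(K^2p)$, then for large $n$*
$$\Pr\big(\mathrm{Drive}(S)\ge\theta_*+\delta\big)\le e^{-K}.$$

Sensory synapses can be regarded as private randomness. The case $\ell=0$ therefore gives $\mathrm{Dens}(S)\le2/3+o(1)$ w.h.p., with or without a stimulus.

The proof shows that every such protocol behaves as if it chose its cells in some order, with each cell profiting only from its predecessors.

Given the first $t$ bits of a deterministic protocol, the rows are independent, and row $j$ is conditioned to lie in a set $R_j^t$. Write $R_j$ for the final set. Let $P$ be the law of a row, and put

$$H(R)=\ln\frac1{P(R)},\qquad\Phi_R(c)=\ln\mathbb E\big[N^{2z_j(c)}\mid W_j\in R\big].$$

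A transcript has probability $\prod_jP(R_j)$. Hence, except with probability $e^{-2K}$,

$$\sum_jH(R_j)\le B+2K.\tag{3}$$

The first lemma says that cells fixed in advance cannot find a direction in which their rows are jointly large.

▶ **Lemma 4.** *Let $B=o(K^2p)$. Fix a constant $C_0\ge1$, a time $t$, and a set $V$ of at most $K$ cells determined by the first $t$ bits. Let $y\ge0$. Outside an event of probability $e^{-y}$, if (3) holds, then all $c$ with $|c|_\infty\le C_0$ and $|c|^2\le C_0K$ satisfy*
$$\sum_{j\in V}\big(\Phi_{R_j}(c)-\Phi_{R_j^t}(c)\big)\le y+o(K\Lambda).$$

The second lemma splits any set into a *center* from a short list and a remainder that no row favors.

▶ **Lemma 5.** *Fix $\varepsilon\in(0,1)$, and let $n$ be large. For any nonempty sets $R_1,\dots,R_n\subset\{0,1\}^\Omega$ there is a list of at most $e^{2K}$ vectors $c\in[0,1]^n$, each with $\sum_ic_i\le K$, such that every $K$-set $S$ has a center $c$ on the list satisfying*

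1. *$|c|^2\le\langle c,1_S\rangle+\varepsilon K$;*
2. *$\Phi_{R_j}(\varepsilon(1_S-c))\le C\varepsilon^2\Lambda+10\lambda^2H(R_j)$ for all $j$, where $C$ depends only on $\alpha$.*

**Proof** (of Theorem 3). We may assume that the protocol is deterministic. Let each $j\in S$ finish by announcing $z_j(I\cup S)$. This adds $O(K\log n)=o(K^2p)$ to the cost. Pad all transcripts to the same length, and assume (3). The functional $\bar z_j(c)=\mathbb E[z_j(c)\mid W_j\in R_j]$ is linear, and by Jensen's inequality

$$2\Lambda\bar z_j(c)\le\Phi_{R_j}(c).$$

Fix $\varepsilon=1/k$. To each partial transcript attach the list that Lemma 5 gives for its sets $R_j^t$. For the empty transcript use the list $\{0\}$, which is valid by (1). For a complete transcript use $\{1_S\}$, which is valid for its output. Let $c_t$ be a center for the eventual output after $t$ bits, and let

$$E_t=\{i\in S:c_t(i)\ge\varepsilon\}.$$

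Then $E_0=\emptyset$, the last $E_t$ is $S$, and $|c_t|^2\le|E_t|+2\varepsilon K$.

For $a=1,\dots,k$, let $t_a+1$ be the first time at which $|E_t|\ge a\varepsilon K$. Successively choose disjoint sets $V_a\subset E_{t_a+1}$ of size $\varepsilon K$. They partition $S$. Put

$$g_a=1_I+c_{t_a},\qquad\xi_a=1_S-c_{t_a},\qquad v_a=\ell+(a+2)\varepsilon.$$

Then $|g_a|^2\le v_aK$. Because of the final announcements, $z_j(I\cup S)=\bar z_j(g_a)+\bar z_j(\xi_a)$ for $j\in V_a$.

*The centers.* Apply Lemma 4 with $t=0$ to every set of $\varepsilon K$ cells, taking $y=\ln\binom n{\varepsilon K}+2K=\varepsilon K\Lambda+O(K)$. Use $c=g_a/\sqrt{v_a}$, for which $\Phi_{R_j^0}(c)\le(1+o(1))\Lambda$ by (1). We obtain

$$\sum_{j\in V_a}\bar z_j(g_a)\le\varepsilon K\sqrt{v_a}+o(K).$$

*The remainders.* Given the first $t_a$ bits, there are only $e^{O(K)}$ possibilities for $V_a$. Indeed, it is specified by the next bit, a center on the next list, and a subset of the at most $K/\varepsilon$ coordinates where that center is at least $\varepsilon$. Apply Lemma 4 to every time and every such possibility. The union bound needs only $y=O(K)$. With $c=\varepsilon\xi_a$, Lemma 5 and (3) give

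$$2\Lambda\varepsilon\sum_{j\in V_a}\bar z_j(\xi_a)\le\varepsilon K\cdot C\varepsilon^2\Lambda+10\lambda^2(B+2K)+o(K\Lambda).$$

Since $\lambda^2B=o(K\Lambda)$, the sum on the left is at most $C\varepsilon^2K+o(K)$.

Adding over $a$, we find that except with probability $3e^{-2K}$,

$$\mathrm{Drive}(S)\le\varepsilon\sum_{a=1}^k\sqrt{\ell+(a+2)\varepsilon}+C\varepsilon+o(1).$$

This is less than $\theta_*+\delta$ for small $\varepsilon$. ◀

Call $S$ *stable* under weights $w$ if its members are the $K$ winners when $I\cup S$ fires.

▶ **Corollary 6.** *Let $S$ be the output of a protocol of cost $o(K^2p)$. W.h.p., all weights on the existing synapses that make $S$ stable satisfy*
$$\sum|w_{ij}-1|\ge(\theta-\theta_*-o(1))\,Ku.$$

**Proof.** We may assume that the sum is at most $\theta Ku$. Fix $\delta>0$. By Lemma 1, at least $K\ln n$ cells have $z_j(I\cup S)\ge\theta-\delta$. Only $O(K)$ of them lose more than $\delta u$ of their input. So some cell outside $S$ keeps an excess input of at least $(\theta-2\delta)u$, and every member of $S$ must match it. Now apply Theorem 3. ◀

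For $\ell=0$, a self-sustaining assembly has to close a gap of $u$ per member. Under the communication bound, selecting the cells closes at most two thirds of it, and plasticity must close the rest.

## 5 The Hebbian System

We write $\beta=bu/(Kp)$. On this scale, one win raises a cell's input by about $b$ units of $u$, up to a constant factor.

▶ **Theorem 7.** *Fix $\ell>0$ and $\delta>0$, and let $\tau_0=(\sqrt{1+\ell}-\sqrt\ell)^2<1$. For every sufficiently small constant $b>0$, w.h.p. there is a time $t^*\le N^{\tau_0+o(1)}$ such that:*

1. *A fixed set of at least $(1-\delta)K$ cells fires at every time $t\ge t^*$.*
2. *For every $t\ge t^*$,*
$$|\mathrm{Drive}(A_t)-\theta_*|\le\delta,\qquad\Big|\mathrm{Dens}(A_t)-\int_0^1\frac{x\,dx}{\sqrt{\ell+x}}\Big|\le\delta.$$

The last integral is $(4-2\sqrt2)/3$ for $\ell=1$, and tends to $2/3$ as $\ell\to0$.

To compare with Theorem 3, simulate each step by randomized selection of the $K$-th largest input. A random cell whose input lies in the current search interval publishes its synapses from $I\cup A_t$, which determine its input. The cells above it identify themselves, stopping after $K$. Except with probability $n^{-2}$, $O(\log n)$ such rounds suffice, so a step costs $O(K\log^2n)$.

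The creation of the assembly thus costs $o(K^2p)$ whenever $Kp\ge N^{\tau_0+\Omega(1)}$, in particular when $K^2p\ge n$. In this range Theorem 3 applies to the dynamics, and Theorem 7 matches it.

Put $k=\lceil\ln\ln n\rceil$, $x_a=a/k$ and, from now on, $v_a=\ell+x_a$. It suffices to show that the assembly grows greedily.

▶ **Lemma 8.** *Fix $\ell>0$ and $\delta\in(0,1)$. W.h.p. the following holds for every $K$-set $S$ and every chain $\emptyset=D_0\subset\dots\subset D_m\subset S$ with $0\le|D_a|-aK/k\le K/k^2$. Call $j\in D_{a+1}\setminus D_a$ good if $z_j(I\cup D_a)\ge(1-\delta)\sqrt{v_a}$. If at least $(1-\delta)K$ cells are good, then $\mathrm{Drive}(S)$ and $\mathrm{Dens}(S)$ are within $O_\ell(\sqrt\delta)$ of the values in Theorem 7.*

**Proof** (of Theorem 7). Fix a small $\Delta>0$. Constants $C$ may depend on $\alpha,\ell,\Delta$, but not on $b$. The $o(1)$ terms are uniform and may depend on $b$. For $v=\ell+x$, let

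$$\tau(x)=\frac{(\theta-\sqrt v)^2}{1-x}=\frac{\theta^2-v}{(\theta+\sqrt v)^2}.$$

This function decreases from $\tau(0)=\tau_0$. Since $\ell>0$, there is a constant $\kappa\in(0,\alpha)$ with

$$\frac{2\theta^2}{\theta^2+v}=1+\frac{\theta^2-v}{\theta^2+v}\ge1+\tau(x)+\kappa\qquad(0\le x\le1-\Delta).\tag{4}$$

In particular $\tau_0+\kappa\le1$. Put $J=\lceil b^{-3}\rceil$ and $\gamma=b\ell\sqrt\kappa/7$.

A cell is *locked* once it has won $J$ steps. Let $Q_t$ be the set of cells locked before step $t$, with $Q_{-1}=\emptyset$. Let $F_t=A_t\setminus(A_0\cup\dots\cup A_{t-1})$ be the *fresh* cells. Call time $t$ *regular* if

- (R1) $Q_t\subset A_t$;
- (R2) $|A_t\setminus(F_t\cup Q_{t-1})|\le K/k^2$;
- (R3) $|F_s\cap Q_t|\le K/k^2$ for all $s\le t$.

Let $t_a$ be the first time with $|Q_t|\ge aK/k$, and put $D_a=Q_{t_a}$. *Epoch $a$* consists of the steps $t_a\le t<t_{a+1}$, and $a(t)$ denotes the epoch of step $t$. Let $t^*=t_{\lfloor(1-\Delta)k\rfloor}$. Let $t^\dagger$ be the minimum of $t^*$, $n$, and the first irregular time. Steps $t<t^\dagger$ are called *early*. We shall prove that w.h.p. $t^\dagger$ is regular and equals $t^*$.

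Regularity has three immediate consequences. By (R2), $|D_a|\le aK/k+K/k^2$ if $t_a$ is regular. For early $t$, the set $A_t$ consists of $D_{a(t)}$, $F_t$ and $o(K)$ other cells. For early $s<t$, the set $A_s\cap A_t$ consists of $D_{a(s)}$ and $o(K)$ other cells.

**Step 1: the input of a cell.** To *force* a cell is to prescribe which steps it wins, while the other cells compete for the remaining places. The forced trajectory does not depend on that cell's row. It agrees with the true trajectory as long as the prescription is correct.

By (R1), the first $J$ wins of a cell determine all its wins before any early step. So there are at most $(n+1)^J$ prescriptions to consider. Bernstein's inequality and a union bound show that w.h.p.

$$|z_j(X)|\le C\sqrt{J|X|/K}+o(1)\tag{5}$$

for all $j$ and all $X$ formed by unions, intersections and differences from at most four of the sets $I,A_s,F_s,Q_s$ with $s$ early.

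Let $h_j(t)$ be the input of $j$ in step $t$, minus $p|I\cup A_t|$, divided by $u$. Suppose that $t$ is early and $j$ is unlocked. Since $\beta J=o(1)$, an earlier win at step $s$ adds $(1+o(1))\beta$ to each synapse into $j$ from $I\cup(A_s\cap A_t)$. By (5), this adds $bv_{a(s)}+o(1)$ to $h_j(t)$. Hence

$$h_j(t)=z_j(I\cup A_t)+b\sum_s v_{a(s)}+o(1)=y_j(t)+z_j(F_t)+o(1),\tag{6}$$

where the sum is over the earlier wins of $j$, and

$$y_j(t)=z_j(I\cup D_{a(t)})+b\sum_sv_{a(s)}.$$

A locked cell has $h_j(t)\ge bJ\ell-C\sqrt J>\theta+1$.

**Step 2: counting winners.** A *record* $\varphi$ is a list of at most $J$ pairs $(a,d)$, each naming the step $t_a+d$. A *test* for $\varphi$ is a set of rows, which may depend on $A_0,\dots,A_t$, where $t$ is the last step named. A cell *passes* $\varphi$ if the named steps are early, lie in the named epochs, and are the cell's first wins, and its row lies in the test.

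▶ **Lemma 9.** *Fix a family of records. Suppose that the test for $\varphi$ has $P$-measure at most $q(\varphi)$ on every trajectory in which the named steps are early and lie in the named epochs. With probability $1-n^{-\omega(1)}$, at most $em\sum_\varphi q(\varphi)+\lceil\ln^2n\rceil$ of any $m$ given cells pass some record.*

The error probability permits union bounds over polynomially many families.

**Step 3: the firing threshold.** Weights never decrease, so by Lemma 1 every winner has $h_j(t)\ge\theta-o(1)$. By (2) and Lemma 9 with one-entry records, only $o(K)$ first-time winners of any early step have $h_j(t)\ge\theta+o(1)$, for a suitable $o(1)$.

Suppose that $t$ is early and (R2) holds at time $t+1$. Then $|F_{t+1}|\ge\Delta K/2$. So the smallest winning input in step $t$ is $\theta+o(1)$, and all locked cells win. Thus *(R2) at time $t+1$ implies (R1) at time $t+1$.*

**Step 4: the length of an epoch.** Reveal the outgoing synapses of a cell when it first fires. Given the past, the variables $z_j(F_t)$ are independent normalized binomials. Represent them as nonincreasing functions of uniform variables $U_{j,t}\in[0,1]$, independent of each other and of the past. Put

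$$r_a(y)=N^{-(\theta-y)_+^2/(1-x_a)}.$$

By (2), (6) and Step 3, there is $\eta=o(1)$, with $N^\eta\ge\ln^2n$, such that the following holds. If $t+1<t^\dagger$ and $t$ lies in epoch $a$, then an unlocked cell $j$

$$\text{wins if }U_{j,t}\le r_a(y_j(t))N^{-\eta},\qquad\text{and loses if }U_{j,t}>r_a(y_j(t))N^{\eta}.\tag{7}$$

After $i$ wins in epoch $a$, the cell's rate is $r_{j,i}=r_a(y_j(t_a)+ibv_a)$. These rates are nondecreasing in $i$ and are known at time $t_a$.

Split the $T$ steps starting at $t_a$ into $J$ equal windows, numbered from 0. Let $G_j(T)$ be the event that, for every $i$, window $i$ contains a step with $U_{j,t}\le r_{j,i}N^{-\eta}$. Given the past at $t_a$, these events are independent, and

$$\Pr(G_j(T))\ge N^{-o(1)}\prod_{i<J}\min(1,r_{j,i}T).\tag{8}$$

Say that *the epoch reaches $T$* if $t_a+T\le t_{a+1}$ and $t_a+T<t^\dagger$. In that case $G_j(T)$ implies that $j$ is locked at time $t_a+T$. By (R1), at most $K$ of these events can then occur.

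By Lemma 1, more than $K$ unlocked cells have $r_{j,0}\ge N^{-\tau(x_a)-o(1)}$. For a suitable deterministic $\hat T_a=N^{\tau(x_a)+o(1)}$, all of them satisfy $G_j(\hat T_a)$ with probability $1-n^{-\omega(1)}$. So w.h.p. each epoch $a$ has at most $\hat T_a$ early steps, and

$$t^\dagger\le N^{\tau_0+o(1)}<n.$$

**Step 5: three estimates on repeated wins.** A *profile* assigns to each epoch a power of two $T_a\in[1,2n]$. There are $n^{o(1)}$ profiles. A win at step $t$ of epoch $a$ is *lucky* for the profile if

$$t-t_a<T_a\quad\text{and}\quad z_j(F_t)\ge\zeta_a:=\sqrt{(1-x_a)(\gamma+\log_NT_a)}.$$

At an early step, the second condition has conditional probability $N^{-\gamma+o(1)}/T_a$. The *profile at time $t$* rounds up to a power of two the number of steps of each epoch that precede $t$. The following claims hold w.h.p.

**Claim A.** *There is $M\le C/\sqrt b$ such that, for every profile, at most $KN^{-\gamma}$ cells have their first $M$ wins early and lucky.*

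Call an early step $t$ of epoch $a$ a *fluke* for $j$ if $z_j(F_t)\ge\theta-\sqrt{v_a}+\sqrt b$. This has conditional probability at most $N^{-\tau(x_a)-\sqrt b/\theta+o(1)}$. Over the first $\hat T_a$ steps of all epochs, these probabilities sum to at most $N^{-\sqrt b/\theta+o(1)}$. Hence w.h.p. no cell has $M_1=\lceil C/\sqrt b\rceil$ flukes.

If the $m$-th win of an unlocked cell is an early step of epoch $a$ and is not a fluke, then (6) gives

$$z_j(I\cup D_a)\ge\sqrt{v_a}-\sqrt b-(1+\ell)bm-o(1).\tag{9}$$

A cell counted in the claim satisfies (9) for some $m\le M_1$ and some $a$. It then makes at least $M-M_1$ lucky wins from $t_a$ on. The set of cells satisfying (9) with $m=M_1$ is known at $t_a$, and has size at most $KN^{C\sqrt b}$ by Lemma 1. Each makes those lucky wins with probability at most $N^{-\gamma(M-M_1)+o(1)}$. Choose $M=M_1+\lceil C\sqrt b/\gamma\rceil+3$. Markov's inequality and a union bound over epochs and profiles prove the claim.

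**Claim B.** *If epoch $a$ reaches $T\ge N^{\kappa/4}$, then at most $KN^{-\gamma/3}$ cells are unlocked at time $t_a+T$ and have a win in epoch $a$ that is not lucky for the profile at that time.*

Fix $a$ and $T$, and condition on the past at $t_a$. For an unlocked cell $j$, write $r_i=r_{j,i}$, and let $m$ be least with $r_mT\ge N^\gamma$. For $i<m$ we have $\log_N(1/r_i)\ge\kappa/5$. One win reduces the square root of this exponent by at least $b\ell$. Therefore

$$r_{i+1}\ge N^{3\gamma}r_i\qquad(i<m).$$

In particular $r_iT\le N^{-2\gamma}$ for $i\le m-2$, and by (6) the wins made at these rates are lucky. A cell counted in the claim thus has at least $m$ wins in the epoch, and $m<J$.

For cells with $m<J$, put $\Pi_j=\prod_{i<m}\min(1,r_iT)$. If $\sum_j\Pi_j\ge KN^{\gamma/2}$, then by (8) and Chernoff's bound more than $K$ events $G_j(T)$ occur, so the epoch does not reach $T$. Assume therefore that $\sum_j\Pi_j<KN^{\gamma/2}$.

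Let $d=N^{3\eta}/r_m<T$. With probability $1-n^{-\omega(1)}$, every $d$ consecutive steps among the $T$ include $J$ steps with $U_{j,t}\le r_mN^{-\eta}$. So a counted cell has $m\ge1$, and its $m$-th win of the epoch falls in the last $d$ steps. By (7), this requires an event of the variables $U_{j,\cdot}$ whose probability is at most

$$N^{o(1)}\,\frac{r_{m-1}}{r_m}\prod_{i\le m-2}(r_iT)\le N^{-\gamma+o(1)}\,\Pi_j.$$

Here we used $r_{m-1}/r_m\le N^{-\gamma}\min(1,r_{m-1}T)$. These events are independent over $j$, and their expected number is at most $KN^{-\gamma/2+o(1)}$. Chernoff's bound and a union bound over $a$ and $T\le n$ prove the claim.

**Claim C.** *For every early step $t$ and every profile, each of the following sets has at most $KN^{-\kappa/2}$ cells:*

1. *those whose $m$-th win is step $t$, for some $2\le m\le M+2$, and whose first $m-2$ wins are lucky;*
2. *those whose first win is step $t$ and whose second win is early;*
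3. *those in $A_0$ that win an early step.*

For the first set, use records $s_1<\dots<s_{m-2}<s<t$. Write $a_i=a(s_i)$ and $v=v_{a(s)}$. By (6), a cell in the set passes the test

$$z_j(I\cup A_s),\ z_j(I\cup A_t)\ge\theta-C\sqrt b,\qquad z_j(F_{s_i})\ge\zeta_{a_i}\ \text{ for all }i.$$

The sets $F_{s_i}$ are disjoint, and each meets $A_s\cup A_t$ in $o(K)$ cells. Apply (1) and Markov's inequality with

$$c=\frac{\theta}{\theta^2+v}\big(1_{I\cup A_s}+1_{I\cup A_t}\big)+\sum_i\frac{\zeta_{a_i}}{1-x_{a_i}}1_{F_{s_i}}.$$

The measure of the test is at most $N^{-2\theta^2/(\theta^2+v)+C\sqrt b}\prod_i(N^{-\gamma}/T_{a_i})$. Summing over each $s_i$ gives a factor $kN^{-\gamma}\le1$. There are at most $\hat T_a$ choices of $s$ in epoch $a$. By (4), the total is at most $N^{-1-\kappa+C\sqrt b+o(1)}$, and Lemma 9 applies.

For the second set, use the same test with two entries and sum over the later one. Since $\tau$ decreases, it has at most $N^{\tau(x_{a(t)})+o(1)}$ choices, which gives the same bound. For the third, use one-entry records $s$ with the test $z_j(I\cup A_s)\ge\theta-o(1)$. Their total measure is at most $N^{\tau_0-1+o(1)}\le N^{-\kappa+o(1)}$. Apply Lemma 9 to the $K$ cells of $A_0$. This proves the claim.

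**Step 6: regularity persists.** Call a cell *ordinary at time $t$* if it has fewer than $M$ wins, all lucky for the profile at time $t$. We show by induction on $a$ that, when $t_a<t^\dagger$, at most $aKN^{-\gamma/3}$ unlocked cells have an unlucky win at time $t_a$. By Claim A, this implies that all but $KN^{-\gamma/4}$ unlocked cells are ordinary at $t_a$.

Consider the early steps among the first $N^{\kappa/4}$ steps of epoch $a$. A cell that is ordinary at $t_a$ and wins two of them is counted by Claim C(1) at the second. So there are at most $KN^{-\kappa/4}$ such cells. No other ordinary cell can lock during these steps. Fewer than $K/(2k)$ cells therefore lock, and the epoch does not end during these steps. If $t_{a+1}<t^\dagger$, Claim B with $T=t_{a+1}-t_a$ completes the induction. The same argument shows that all but $KN^{-\gamma/4}$ unlocked cells are ordinary at every early $t\ge t_a+N^{\kappa/4}$ of epoch $a$.

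Now let $t$ be any early step of epoch $a$. A winner outside $F_{t+1}\cup Q_t$ either lies in $A_0$, and is counted by Claim C(3), or is an unlocked cell that has won before. There are two cases for such a cell.

- If $t\ge t_a+N^{\kappa/4}$, it is not ordinary at $t$, or it is counted by Claim C(1).
- Otherwise, it is not ordinary at $t_a$, or it is one of the double winners above, or it is counted by Claim C(1).

In both cases the total is less than $K/k^2$. So (R2) holds at time $t+1$. Step 3 gives (R1), and Claims C(2) and C(3) give (R3). Thus $t^\dagger$ is regular. Since $t^\dagger<n$, we have $t^*=t^\dagger\le N^{\tau_0+o(1)}$.

**Step 7: locked cells fire forever.** Let $Q=Q_{t^*}$, so that $|Q|=(1-\Delta+o(1))K$. By Step 6 at time $t^*-1$, all but $o(K)$ cells outside $Q$ have at most $M$ wins before step $t^*$.

We first show by induction that all of $Q$ wins step $t=t^*+m$, for $0\le m\le n^2$. For $i\in I\cup A_t$, let $\omega_i=(1+\beta)^{f_i-m}$, where $f_i$ counts the firings of $i$ at times $t^*,\dots,t-1$. Put $\omega_i=0$ elsewhere. Then $\omega\in[0,1]^\Omega$, and $\omega=1$ on $I$. Divide all inputs by $(1+\beta)^m$, subtract $p\sum_i\omega_i$, and divide by $u$.

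A cell $j\in Q$ now has input at least $z_j(\omega)+bJ\ell-o(1)$. Its wins are still determined by its first $J$, so the forcing argument of Step 1 gives $z_j(\omega)\ge-C\sqrt J$. Its input therefore exceeds $\ell/(2b^2)$.

A cell with at most $M$ wins before $t^*$ has input at most $2z_j(\omega)_++1$. The vector $\omega$ is a convex combination of indicators of subsets of $I\cup A_t$. By Lemma 1(2), fewer than $\Delta K/2$ cells have $z_j(\omega)>C$. So for small $b$, fewer than $K-|Q|$ outside cells can match a member of $Q$, and all of $Q$ wins.

After these steps, let $Y\supset Q$ be the set of cells with at least $n^2-n$ wins. There have been at most $K(n^2+n)$ wins in total, so $|Y|\le K$. Each member of $Q$ has a synapse from $I$, and has at least $n$ more wins than any cell outside $Y$. Since $(1+\beta)^n>(1+\ell)K$, it beats every such cell, and so wins again. Its lead never shrinks. This proves part 1, provided $\Delta<\delta$.

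**Step 8: the density.** All but $o(K)$ cells of $Q$ were ordinary at the start of the epoch $a$ in which they locked. One of the first $M_1$ wins of such a cell in that epoch is not a fluke. By (9) with $m\le2M$,

$$z_j(I\cup D_a)\ge\sqrt{v_a}-C\sqrt b.$$

For small $b$, Lemma 8 with parameter $2\Delta$ thus applies to every $K$-set containing $Q$. Choosing $\Delta$ small in terms of $\delta$ and $\ell$ proves part 2. ◀

## 6 Discussion and Further Research

In the regime studied here, assembly creation has an exact approximation ratio. The obstacle is that a cell can evaluate its inputs, but learns about its outputs only at great cost in communication. Weak Hebbian plasticity extracts all that the inputs offer.

The results are asymptotic. The parameters suggested in [1] have $Kp$ comparable to $\log n$, which we do not cover. There Poisson tails should replace Gaussian ones, and the constant should change. Theorem 7 is proved only for the multiplicative rule without saturation. The exact trade-off between density and communication above $K^2p$ also remains open.

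Finally, Theorem 3 depends on the independence of the rows. Reciprocal synapses would give a cell free information about its outputs, and the triangle completion bias of [1] also couples the rows. It would be interesting to know how much of the missing third these features of real cortex recover.

## 7 Appendix

**Proof of Lemma 1.** In part 1, for fixed $X$ and $y$ the count is binomial, with a mean $\mu$ given by (2). It exceeds $8\mu+K\ln^2n$ with probability at most $e^{-K\ln^2n}$. For a suitable $y=\sqrt v-o(1)$ we have $\mu\ge K\ln^2n$, and the count is below $\mu/2$ with probability at most $e^{-\mu/8}$. There are only $e^{O(K\log n)}$ sets and integer thresholds.

In part 2 there are $e^{O(K\log n)}$ pairs $(X,V)$. Bernstein's inequality bounds all the unnormalized sums by $O(\sqrt{K|V|p\cdot K\log n}+K\log n)$. Divide by $u\gg\log n$. ◀

For Lemma 4 we need a reverse hypercontractive inequality. Let $P^\pi$ be the product of the Bernoulli($\pi_i$) laws.

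▶ **Lemma 10.** *Let $\rho\le1/10$ and $q=1-25\rho^2$. Let $\pi_i\in[p(1-\rho),p(1+\rho)]$ be independent random variables with means $\bar\pi_i$. Every nonempty set $R$ satisfies $\mathbb E\ln P^\pi(R)\ge q^{-1}\ln P^{\bar\pi}(R)$.*

**Proof.** We show that $\mathbb E\ln P^\pi(f)\ge q^{-1}\ln P^{\bar\pi}(f^q)$ for all $f>0$, where $P^\pi(f)$ denotes the mean. The lemma follows by letting $f$ decrease to $1_R$.

For one coordinate, normalize so that $P^{\bar\pi}(f)=1$, and put $d=\bar\pi f(1)-\bar\pi$. Then $|d|$ is the total variation distance between $fP^{\bar\pi}$ and $P^{\bar\pi}$. The variable

$$P^\pi(f)-1=\frac{(\pi-\bar\pi)d}{\bar\pi(1-\bar\pi)}$$

has mean zero and absolute value at most $5\rho|d|\le1/2$. Since $\ln(1+x)\ge x-x^2$ in this range, $\mathbb E\ln P^\pi(f)\ge-(1-q)d^2$.

On the other hand, Cauchy–Schwarz gives $P^{\bar\pi}(\sqrt f)^2\le1-d^2$. The function $s\mapsto\ln P^{\bar\pi}(f^s)$ is convex and vanishes at 1. Hence

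$$\ln P^{\bar\pi}(f^q)\le2(1-q)\ln P^{\bar\pi}(\sqrt f)\le-(1-q)d^2.$$

Dividing the nonpositive left side by $q$ only decreases it, which settles this case.

In general, split the coordinates into the first one and the rest. Apply the one-coordinate case, then the convexity of log-sum-exp, then induction:

$$\begin{aligned}\mathbb E\ln P^{\pi_1}(P^{\pi'}f)&\ge q^{-1}\,\mathbb E_{\pi'}\ln P^{\bar\pi_1}\big((P^{\pi'}f)^q\big)\\&\ge q^{-1}\ln P^{\bar\pi_1}\big(e^{q\,\mathbb E_{\pi'}\ln P^{\pi'}f}\big)\ \ge\ q^{-1}\ln P^{\bar\pi}(f^q).\end{aligned}$$
◀

In the next two proofs, $\Psi(c)=\ln\mathbb EN^{2z_j(c)}=\sum_i\psi(\lambda c_i)$, where $\psi(x)=\ln(1-p+pe^x)-px$.

**Proof of Lemma 4.** Put $\rho=2C_0\lambda$, and let $\nu$ be the uniform law on $\{p(1-\rho),p(1+\rho)\}^\Omega$. Define

$$Z=\mathbb E_{\pi\sim\nu}\prod_{j\in V}\frac{P^\pi(R_j)/P^\pi(R_j^t)}{P(R_j)/P(R_j^t)}.$$

For each $\pi$, the product is a likelihood ratio for the rest of the transcript, given its first $t$ bits. So $\mathbb EZ=1$, and $\ln Z\le y$ except with probability $e^{-y}$. This event does not involve $c$.

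Given $c$, let $P_c$ be the product law with density $N^{2z_j(c)}e^{-\Psi(c)}$ relative to $P$. Then

$$P_c(R)/P(R)=e^{\Phi_R(c)-\Psi(c)}.$$

Its biases satisfy $|\bar\pi_i-p|\le2p\lambda|c_i|$. Let $\nu_c$ be the product law on the support of $\nu$ with means $\bar\pi_i$. Its relative entropy with respect to $\nu$ is at most $\sum_i((\bar\pi_i-p)/\rho p)^2\le K$. Changing measure and applying Jensen's inequality,

$$\ln Z\ge\sum_{j\in V}\Big(\mathbb E_{\nu_c}\ln\frac{P^\pi(R_j)}{P(R_j)}-\mathbb E_{\nu_c}\ln\frac{P^\pi(R_j^t)}{P(R_j^t)}\Big)-K.$$

By Jensen again, $\mathbb E_{\nu_c}\ln P^\pi(R_j^t)\le\ln P_c(R_j^t)$. By Lemma 10,

$$\mathbb E_{\nu_c}\ln P^\pi(R_j)\ge\ln P_c(R_j)-O(\lambda^2)\ln\frac1{P_c(R_j)}.$$

Cauchy–Schwarz gives $P(R)^2\le P_c(R)e^{\Psi(c)+\Psi(-c)}$. So the last logarithm is at most $2H(R_j)+O(\Lambda)$. By (3), the total error is $K+O(\lambda^2(B+K\Lambda))=o(K\Lambda)$. The terms $\Psi(c)$ cancel, and the claim follows. ◀

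**Proof of Lemma 5.** Let $\mathcal S$ be the family of $K$-sets that do not yet have a center. Choose $c\in\mathbb R^n$ maximizing

$$G(c)=\sum_{S\in\mathcal S}e^{-|1_S-c|^2/2}.$$

Let $\mu$ be the law on $\mathcal S$ proportional to the summands, and put $\xi=1_S-c$. The inequality $G(c+y)\le G(c)$ says exactly that

$$\mathbb E_\mu e^{\langle\xi,y\rangle}\le e^{|y|^2/2}\qquad\text{for all }y.\tag{10}$$

Hence $c=\mathbb E_\mu1_S$. So $c\in[0,1]^n$, $\sum_ic_i=K$, $|\xi|^2\le2K$ and $\mu(S)\le e^K/|\mathcal S|$. By (10), property 1 fails with $\mu$-probability at most $e^{-\varepsilon^2K/2}$.

Suppose that property 2 fails for a given $j$ with $\mu$-probability at least $n^{-2}$. Let $\mu'$ be $\mu$ conditioned on this failure. By Jensen's inequality and (10),

$$\mathbb E_{\mu'}e^{\langle\xi,y\rangle}\le\big(n^2\,\mathbb E_\mu e^{\langle\xi,y\rangle/\varepsilon^2}\big)^{\varepsilon^2}\le\exp\Big(2\varepsilon^2\ln n+\frac{|y|^2}{2\varepsilon^2}\Big).\tag{11}$$

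We use two properties of $\psi$. Since $\psi\ge0$ and $\psi''\le1/4$, we have $(\psi')^2\le\psi/2$, and so $|\nabla\Psi|^2\le\lambda^2\Psi/2$. Next, $\psi''(x+w)\le e^2(p+\psi(x))$ for $|w|\le1$. To see this, let $p_x=p+\psi'(x)$, so that $\psi''(x+w)\le p_{x+w}\le ep_x$. If $x\le1$, then $p_x\le ep$. If $x>1$, then $\psi(x)\ge\int_{x-1}^x(p_s-p)\,ds\ge p_x/e-p$.

Taylor's theorem now gives

$$\Psi(y+\varepsilon\xi)\le\Psi(y)+\varepsilon\langle\nabla\Psi(y),\xi\rangle+4\varepsilon^2\lambda^2(2pK+\Psi(y)).$$

Combine this with (11), using $\lambda^2pK\le4\Lambda$ and $\ln n=O(\Lambda)$. For $1\le a\le2$ we get

$$\mathbb E_{\mu'}e^{a\Psi(y+\varepsilon\xi)}\le\exp\big((a+9\lambda^2)\Psi(y)+C\varepsilon^2\Lambda\big).$$

Let $h(W_j)=\mathbb E_{\mu'}N^{2z_j(\varepsilon\xi)}$ and $s=\lfloor1/(9\lambda^2)\rfloor$. Take independent samples $\xi_1,\dots,\xi_s$ from $\mu'$, and integrate them out one at a time:

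$$\mathbb E_Ph^s=\mathbb E\,e^{\Psi(\varepsilon(\xi_1+\dots+\xi_s))}\le e^{Cs\varepsilon^2\Lambda}.$$

Consequently

$$\mathbb E_{\mu'}\Phi_{R_j}(\varepsilon\xi)\le\ln\mathbb E_P[h\mid R_j]\le\frac1s\ln\frac{\mathbb E_Ph^s}{P(R_j)}\le C\varepsilon^2\Lambda+10\lambda^2H(R_j).$$

This contradicts the definition of $\mu'$.

By a union bound over $j$, the vector $c$ is a center for sets of $\mu$-measure at least $1/2$. These make up at least a fraction $e^{-K}/2$ of $\mathcal S$. Remove them and repeat. After $O(e^KK\ln n)\le e^{2K}$ rounds, no set remains. ◀

**Proof of Lemma 8.** For families of vectors $g=(g_j)_{j\in S}$, put

$$Z(g)=\frac1K\sum_jz_j(g_j),\qquad\langle g,g'\rangle=\frac1{K^2}\sum_j\langle g_j,g'_j\rangle.$$

Let $f_j=1_{I\cup D_a}/\sqrt{v_a}$ for good $j\in D_{a+1}\setminus D_a$, and $f_j=0$ for the other cells. Let $h_j$ be $1_{I\cup S}$ for all $j$, or $1_S$ for all $j$.

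There are at most $\binom nK(2k+2)^K=N^{K(1+o(1))}$ choices of the set, the chain and the cells designated as good. By (1), Markov's inequality and a union bound, w.h.p. all the resulting families $g=f\pm\sqrt\delta\,h$ satisfy

$$2Z(g)\le1+\langle g,g\rangle+o(1).$$

Under the hypothesis, $Z(f)\ge(1-\delta)^2$. Also $\langle f,f\rangle\le1+o(1)$ and $\langle h,h\rangle\le1+\ell$. Expanding with both signs gives $|Z(h)-\langle f,h\rangle|=O_\ell(\sqrt\delta)$.

Finally, $Z(h)$ is $\mathrm{Drive}(S)$ or $\mathrm{Dens}(S)$. Up to $O_\ell(\delta)+o(1)$, the product $\langle f,h\rangle$ is a Riemann sum for $\int_0^1\sqrt{\ell+x}\,dx$ or $\int_0^1x/\sqrt{\ell+x}\,dx$, respectively. ◀

**Proof of Lemma 9.** Fix distinct cells $j_1,\dots,j_r$ and records $\varphi_1,\dots,\varphi_r$. We claim that the probability that every $j_i$ passes $\varphi_i$ is at most $\prod_iq(\varphi_i)$.

Order the records lexicographically by their last entries. Force $j_r$ to win exactly the steps named by $\varphi_r$. This is well defined, because the current epoch and offset are known at each step. On the event in question, the forced and true trajectories agree through the outcome of the last named step.

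In the forced process, the trajectory and the events for $j_1,\dots,j_{r-1}$ do not depend on the row of $j_r$. Integrating over that row therefore contributes a factor of at most $q(\varphi_r)$. Now force $j_{r-1}$ as well, and continue. This proves the claim.

Let $X$ be the number of passing cells among the $m$ given ones, and put $q=\sum_\varphi q(\varphi)$. Then $\mathbb E\binom Xr\le(mq)^r/r!$, so $\Pr(X\ge emq+r)\le e^{-r}$. Take $r=\lceil\ln^2n\rceil$. ◀
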